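# Optimal approximation rates for the Physics-Informed Broad Learning System, with a sharp threshold exponent for the enhancement nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

The Physics-Informed Broad Learning System (PIBLS) solves partial differential equations in the span of $n$ random feature nodes and $m$ random enhancement nodes built on top of them. Yu et al. gave a universal approximation theorem for this span in $H^1$ and $H^2$, without a rate. We determine when the span attains the best possible rate $(n+m)^{-(r-s)/D}$ for $W^{r,p}$ targets in the $W^{s,p}$ norm. With the standard tanh activation and uniform initialization, it does so almost surely if $m\le n$ or $m\ge Cn^{D/4}(\log n)^{D/2}$. The rate has no logarithmic loss and is uniform in both widths. In particular, in dimensions $D\le3$, every division of the nodes with $n\ge D$ is optimal. The exponent $D/4$ is sharp: for $D\ge5$ and $n\ll m\ll n^{D/4}$, the optimal rate fails in every $H^s$ with $s\ge1$.

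## 1 Introduction

The accuracy of a solver for partial differential equations (PDEs) is limited by its trial space. For targets with $r$ derivatives in dimension $D$, and errors measured with $s$ derivatives, no space of dimension $N$ has worst-case error of smaller order than $N^{-(r-s)/D}$ [1]. Finite elements attain this order but require a mesh.

Physics-informed neural networks [2] avoid meshes, and their randomized variants [3] also avoid training the hidden layer. The theory for one frozen hidden layer has advanced quickly. De Ryck et al. [4] proved dimension-independent rates in $H^1$ and $H^2$. Li, Mao and Xu reached the optimal order for analytic activations with designed parameters [5], and up to logarithms with random parameters on the sphere [6]. Fu and Wang [7] obtained $(N/\log N)^{-(r-s)/D}$ for random sigmoidal features whose slopes grow with $N$. Ming and Yu [8] obtained rates of the same form for Fourier features with adapted or growing frequency distributions.

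The Broad Learning System [9, 10] adds a second frozen layer of enhancement nodes. Yu et al. [11] applied it to PDEs under the name PIBLS. Their main theorem says that the best approximation error of a continuous target in $H^s$, $s\in\{1,2\}$, tends to zero as both layers grow. The shallow results above do not quantify the contribution of the enhancement nodes. These nodes are not ridge functions, they share a random first layer, and their slopes are of order $\sqrt n$ because the weights are not normalized. Multilayer random features have been studied through their infinite-width kernels [12], but we know of no earlier optimal Sobolev rate for this architecture.

This paper makes the following contributions.

- We prove the optimal rate in the **total** number of nodes, almost surely, for all integers $0\le s<r$ and all $1\le p\le\infty$, when $m\le n$ or $m\ge Cn^{D/4}(\log n)^{D/2}$ (Theorem 1). The sampling distribution is fixed, and the logarithmic loss in [6–8] does not occur.
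- We prove that the optimal rate fails for $n\ll m\ll n^{D/4}$, whatever output weights are used (Theorem 2). The critical dimension is therefore four.
- We show that $D$ feature nodes are necessary and sufficient for universality, and that normalizing the enhancement weights restores optimality in every dimension (Section 5).

The threshold comes from saturated nodes. Their deviation from $\pm1$ can be an approximately Gaussian bump of width $n^{-1/4}$, and about $n^{D/4}$ such bumps are needed to cover the domain.

## 2 Methodology

This section fixes the architecture and states the classical tools used in the proofs.

### 2.1 The PIBLS structure

We count individual nodes, so our $n$ and $m$ are the $nk$ and $mq$ of [11]. Put $N=n+m$. The feature nodes and enhancement nodes are
$$
z_i(x)=\tanh(a_i\cdot x+b_i),\qquad h_j(x)=\tanh\big(\lambda g_j(x)+\beta_j\big),\qquad g_j=\frac1{\sqrt n}\sum_{i=1}^n w_{ji}z_i .
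$$
The gain $\lambda=\lambda_n\ge1$ is any deterministic sequence. Algorithm 1 of [11] is the case $\lambda=\sqrt n$, which we call *standard PIBLS*.

### 2.2 Classical tools

Write $Q_T=[-T,T]^D$. Let $Q_T^\delta$ be the set of $x\in\mathbb C^D$ whose coordinates all have distance less than $\delta$ from $[-T,T]$. The dot product is bilinear.

**(F1) Chebyshev truncation** ([13], applied in each variable). Let $H$ be holomorphic on $Q_T^\delta$ with $|H|\le1$. For each $k\ge1$ there is a polynomial of degree at most $k$ within $Ce^{-ck}$ of $H$ in $C^s(Q_T)$. Its monomial coefficients have absolute sum at most $C^k$. The constants depend only on $D,T,\delta,s$.

**(F2) Propagation of smallness** (see [14]). Let $O$ be a product of bounded convex planar domains, $\Theta\subset O$ a compact real box, $\mathcal K\subset O$ compact, and $\alpha>0$. There is $\gamma\in(0,1)$ with the following property. If $H$ is holomorphic on $O$, $|H|\le1$, and $|H|\le\eta$ on a subset of $\Theta$ of measure at least $\alpha$, then $|H|\le\eta^\gamma$ on $\mathcal K$. In one variable this is the two-constants theorem, and Fubini's theorem gives the general case by induction.

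**(F3) Log-concave densities** [15]. A log-concave random vector in $\mathbb R^k$ with covariance at least $cI$ has density bounded by a constant depending only on $k$ and $c$. Linear images of the uniform law on a cube are log-concave.

## 3 Optimal approximation capability of PIBLS

**Definition 1 (Worst-Case Sobolev Error).** Let $\Omega\subset\mathbb R^D$ be a bounded Lipschitz domain, let $0\le s<r$ be integers, and let $1\le p\le\infty$. Put
$$
V_{n,m}=\operatorname{span}\{z_1,\dots,z_n,h_1,\dots,h_m\},\qquad
E_{n,m}=\sup_{\|u\|_{W^{r,p}(\Omega)}\le1}\ \inf_{v\in V_{n,m}}\|u-v\|_{W^{s,p}(\Omega)} .
$$

The classical width bound [1] gives $E_{n,m}\ge cN^{-(r-s)/D}$ for every realization.

**Definition 2 (Plane-Wave Error).** Fix $T\ge1$ with $\overline\Omega$ in the interior of $Q_T$. Allowing complex coefficients, put
$$
\mathcal E(L)=\sup_{\xi\in\mathbb R^D,\ |\xi|\le L}\operatorname{dist}_{C^s(Q_T)}\big(e^{i\xi\cdot x},V_{n,m}\big).
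$$

**Assumption 1 (Parameter Distribution).** The coordinates of the $a_i$ and all $b_i,w_{ji},\beta_j$, for $i,j\ge1$, are independent and uniform on $[-R,R]$, where $R>0$ is fixed.

This activation and this distribution are those of the algorithm in [11]. The theorem there is stated for all bounded, nonconstant, smooth activations. Some restriction is necessary, since such an activation may be constant on the whole range of its arguments.

Unless stated otherwise, $C,c>0$ depend only on $\Omega,R,r,s,p$. The phrase *for large $n$* means that, for almost every sequence $(a_i,b_i)$, the statement holds for all $n$ beyond some $n_0$. Probabilities in such statements are conditional on that sequence.

Choose $\delta_0\le1$ so that every possible $z_i$ is holomorphic and bounded by $1$ on $Q_{T+4}^{2\delta_0}$. Put $\mathcal U=Q_{T+4}^{\delta_0}$ and $\mathcal U_1=Q_{T+3}^{\delta_0/2}$. For independent centered real variables $\zeta_i$, the sub-mean value inequality gives
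$$
\mathbb E\sup_{\mathcal U}\Big|\sum_i\zeta_iz_i\Big|^2\le C\sum_i\mathbb E\zeta_i^2. \tag{1}
$$
Let $f^*(x)=b^*+x\cdot x/2$, with $b^*$ so large that $\operatorname{Re}(f^*(x)-t\cdot x)\ge2$ for $x,t\in\mathcal U$.

The first lemma shows that a fixed fraction of the enhancement nodes have nearly quadratic arguments. Its proof adapts the Cameron–Martin shift to uniform weights.

**Lemma 1 (Quadratic Component of the Node Distribution).** For each small $\epsilon>0$ there is $M_0$ such that, for each $M\ge M_0$, there is $\pi_0>0$ with the following property. For large $n$, the law of $g_j$ dominates $\pi_0$ times the law of
$$
M(f_\omega-t\cdot y_\omega).
$$
Here $t$ is uniform on $Q_{T+3}$ and independent of $\omega$. The maps $f_\omega,y_\omega$ are holomorphic on $\mathcal U$, real at real points, and satisfy
$$
|f_\omega(x)-f^*(x)|\le\epsilon,\qquad |y_\omega(x)-x|\le\epsilon\qquad(x\in\mathcal U).
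$$

*Proof.* **Quadratic polynomials.** For $|\alpha|\le2$, the derivative $\partial_a^\alpha\tanh(a\cdot x+b)$ at $(a,b)=(0,R/2)$ is a nonzero multiple of $x^\alpha$. This is the device of Mhaskar [16]. Integrate this derivative against a smooth approximate identity at that point, and integrate by parts. It follows that each polynomial of degree at most two is a uniform limit on $\mathcal U$ of functions $\mathbb E[\varphi(a_1,b_1)z_1]$ with $\varphi$ bounded.

The strong law in $C(\overline{\mathcal U})$ now gives real numbers $c_{ik}$, $0\le k\le D$, bounded by a deterministic $C_\epsilon$, with the following property. For large $n$, the function $n^{-1}\sum_ic_{ik}z_i$ is within $\epsilon/(4D)$ of $f^*$ if $k=0$, and of $x_k$ if $k\ge1$.

**Shifting the weights.** Let $\omega$ be uniform on $[-R,R]^n$. Put $\psi(v)=\frac32(1-v^2/R^2)$, so that $\mathbb E\psi(\omega_i)=1$ and $\mathbb E\psi'(\omega_i)=0$. Define
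$$
S_t(\omega)_i=\omega_i+\frac M{\sqrt n}\,c_i(t)\psi(\omega_i),\qquad c_i(t)=c_{i0}-\sum_{k=1}^Dt_kc_{ik}.
$$
For large $n$, each $S_t$ is a diffeomorphism of the cube. The weights $w_j=S_t(\omega)$ give exactly $g_j=M(f_\omega-t\cdot y_\omega)$, where
$$
f_\omega=\frac1{M\sqrt n}\sum_i\omega_iz_i+\frac1n\sum_ic_{i0}\psi(\omega_i)z_i,\qquad (y_\omega)_k=\frac1n\sum_ic_{ik}\psi(\omega_i)z_i .
$$
Take $M$ and then $n$ large. By (1) and Chebyshev's inequality, there is a set $\mathcal W$ of probability at least $1/2$ on which the asserted bounds on $f_\omega,y_\omega$ hold and $|n^{-1/2}\sum_ic_{ik}\psi'(\omega_i)|\le C_\epsilon$ for all $k$.

**Domination.** The Jacobian of $S_t$ is $\prod_i(1+u_i)$, where $u_i=Mn^{-1/2}c_i(t)\psi'(\omega_i)$. On $\mathcal W$ it is at least $\exp(\sum u_i-\sum u_i^2)\ge c_{\epsilon,M}>0$. Changing variables gives
$$
\mathbb P(\omega\in\mathcal W,\ S_t(\omega)\in\mathcal A)\le c_{\epsilon,M}^{-1}\,\mathbb P(w_j\in\mathcal A)
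$$
for every Borel set $\mathcal A$. Average over $t$ and condition $\omega$ on $\mathcal W$. ∎

We always take $\epsilon$ so small that
$$
1\le\operatorname{Re}(f_\omega-t\cdot y_\omega)\le C_0\qquad(x,t\in\mathcal U). \tag{2}
$$
By Cauchy's estimates and the contraction principle, we may also assume that $y_\omega$ has a holomorphic inverse on $\mathcal U_1$, within $\epsilon$ of the identity. We enlarge $M_0$ so that $M_0\ge1/\delta_0$ and $(e^{2R}+1)e^{-2M_0}\le1/2$.

The next lemma combines a maximal-volume basis with the sample compression argument of Littlestone and Warmuth [17].

**Lemma 2 (Sampling a Holomorphic Family).** Let $O,\Theta,\mathcal K$ be as in (F2). Let $\theta$ have a bounded density on $\Theta$, and let $\omega$ be independent of $\theta$. Let $\phi(\omega,\theta)$ take values in a complex Banach space, be measurable, be holomorphic in $\theta\in O$, and have norm at most $H_0$. Suppose that a fixed subspace $\mathcal P$ of dimension at most $d\ge1$ satisfies
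$$
\operatorname{dist}(\phi(\omega,\theta),\mathcal P)<\eta\qquad\text{for all }\omega\text{ and all }\theta\in\Theta .
$$
Draw $\nu\ge20d$ independent copies $\phi_j$. With probability at least $1-e^{-\nu/4}$, there is an $\omega$ such that every subspace $V$ with $\max_j\operatorname{dist}(\phi_j,V)\le\eta$ satisfies
$$
\operatorname{dist}(\phi(\omega,\theta),V)\le H_0^{1-\gamma}(3d\eta)^\gamma\qquad(\theta\in\mathcal K).
$$
The exponent $\gamma$ depends only on $O,\Theta,\mathcal K$ and the density bound.

*Proof.* Choose measurably $p(\omega,\theta)\in\mathcal P$ within $\eta$ of $\phi(\omega,\theta)$, and let $p_j$ be its sampled values. For $|I|\le d$ put
$$
Z_I=\Big\{\sum_{j\in I}c_jp_j:\ |c_j|\le1\Big\}.
$$
Among the $p_j$, choose a basis of their span with maximal absolute determinant. By Cramer's rule, the corresponding $Z_I$ contains all the $p_j$.

The probability that some $Z_I$ contains all the $p_j$ but has mass below $1/2$ under the law of $p$ is at most
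$$
\sum_{k\le d}\binom\nu k2^{-(\nu-d)}\le(2e\nu/d)^d\,2^{-\nu}\le e^{-\nu/4}.
$$
Outside this event, Fubini's theorem gives an $\omega$ for which $p(\omega,\theta)\in Z_I$ on a set of $\theta$ of probability at least $1/2$. On that set, $\operatorname{dist}(\phi(\omega,\theta),V)\le\eta+2d\eta$. Apply (F2) to the composition of $\phi(\omega,\cdot)/H_0$ with each norm-one functional that annihilates $V$. The Hahn–Banach theorem finishes the proof. ∎

We use Lemma 2 together with thinning. Suppose that the law of a node dominates $\pi_1$ times a model law. On an enlarged probability space, each node is then drawn from the model independently with probability $\pi_1$. By Chernoff's bound, if $\pi_1m\ge40d$, the lemma applies to these model nodes with total failure probability at most $2e^{-\pi_1m/8}$.

**Lemma 3 (Global Reproduction of Plane Waves).** In each of the following cases, $\mathcal E(L)\le Ce^{-L}$ with probability at least $1-2e^{-cL^D}$.

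- (a) $L\ge1$ and $n\ge CL^D$. Here only feature nodes are used, and the probability is over their parameters.
- (b) $n$ is large, $L\ge\lambda$, and $m\ge CL^D$.
- (c) $n\ge D$ is fixed, $a_1,\dots,a_D$ are linearly independent, $L\ge1$, and $m\ge CL^D$. Here the constants may also depend on $n$, $\lambda$ and the feature parameters.

*Proof.* **A common model.** In each case, the law of the relevant nodes dominates a constant times the law of
$$
\phi(\omega,t,q)=\frac{1-qe^{-\sigma(f-t\cdot y)}}{1+qe^{-\sigma(f-t\cdot y)}},\qquad q=e^{-2\beta}.
$$
Here $\beta$ is the bias, $t$ is uniform on a cube $Q_{T_1}$, and $2\le\sigma\le CL$. The choices are as follows.

- In (a), take $\sigma=2$, $f=0$ and $y=x$.
- In (b), use Lemma 1 with $\sigma=2M\lambda$.
- In (c), take $\sigma=2$, $y=(z_1,\dots,z_D)$ and $f=\lambda n^{-1/2}\sum_{i>D}w_{ji}z_i$.

There are $\delta,T_2>0$ for which two properties hold uniformly in $\omega$.

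1. The function $\phi$ is holomorphic and bounded for $x\in Q_T^\delta$, $t\in Q_{T_1}^\delta$ and $\operatorname{dist}(q,[0,e^{2R}])<\delta$.
2. We have $y(Q_T)\subset Q_{T_2}$, and both $y^{-1}$ and $f\circ y^{-1}$ are holomorphic and bounded on $Q_{T_2}^\delta$.

In (b), these follow from (2) and the remarks after it. In (a) and (c), the first follows by compactness, since the denominator is at least $1$ for real $x,t$ and $q\ge0$. The second is trivial in (a). In (c) it holds with some $T_2<1$, because $y^{-1}$ is the coordinatewise $\operatorname{artanh}$ followed by an affine map.

**Sampling.** Let $B$ be a large constant. By (F1), every $\phi$ is within $e^{-BL}$, in $C^s(Q_T)$, of a polynomial space of dimension at most $C_BL^D$. With the stated probability, Lemma 2 gives an $\omega$ such that
$$
\operatorname{dist}(\phi(\omega,t,q),V_{n,m})\le C_BL^De^{-\gamma BL}\qquad(|t_1|,\dots,|t_D|,|q|\le\delta/2).
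$$

**Extracting coefficients.** Put $k=\lceil L/\sigma\rceil$ and $\Lambda=k\sigma\in[L,CL]$. The Taylor coefficient of $q^kt^\alpha$ in $\phi$ is
$$
2(-1)^k\frac{\Lambda^{|\alpha|}}{\alpha!}\,e^{-\Lambda f}y^\alpha .
$$
For any fixed $C_1$, Cauchy's estimates in the quotient by $V_{n,m}$ give
$$
\operatorname{dist}(e^{-\Lambda f}y^\alpha,V_{n,m})\le C_Be^{(C_2-\gamma B)L}\qquad(|\alpha|\le C_1L), \tag{3}
$$
where $C_2$ does not depend on $B$.

For $|\xi|\le L$, write $e^{i\xi\cdot x}=e^{-\Lambda f}H(y)$. By property 2, $H$ is holomorphic and bounded by $e^{CL}$ on $Q_{T_2}^\delta$. By (F1), replacing $H$ with a polynomial of degree at most $C_1L$ changes this product by at most $Ce^{-L}$ in $C^s(Q_T)$. The coefficients of that polynomial have absolute sum at most $e^{C_3L}$. Neither $C_1$ nor $C_3$ depends on $B$. Choose $\gamma B\ge C_2+C_3+1$ and apply (3). ∎

Lemma 3(b) needs about $\lambda^D$ nodes. Localization reduces this to about $\lambda^{D/2}$.

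**Lemma 4 (Local Reproduction by Saturated Nodes).** There are $C,c>0$ and $c_0\in(0,1)$ such that the following holds for large $n$. If
$$
C\sqrt{\lambda\log(2\lambda)}\le L\le c_0\lambda,\qquad m\ge CL^D,
$$
then $\mathcal E(L)\le Ce^{-cL^2/\lambda}$ with probability at least $1-Ce^{-cL^2/\lambda}$.

*Proof.* Fix a small $\epsilon$. In expressions $C\epsilon$ below, $C$ does not depend on $\epsilon$. Take $M=M_0$ in Lemma 1 and put
$$
\sigma=2M\lambda,\qquad\rho=\frac L{\epsilon\sigma},\qquad\Lambda=\sigma\rho^2\asymp\frac{L^2}\lambda .
$$
The constants in the hypothesis let us make $\rho$ as small, and $\Lambda/\log\sigma$ as large, as we wish. We work in the space of bounded functions on $\mathcal N=Q_T^{1/\sigma}$ with the supremum norm, and write $V=V_{n,m}$.

**The constant function.** Apply Lemma 1 with $(C_0+1)M$ in place of $M$. Except with probability $e^{-cm}$, at least one node comes from that model. By (2), this node shows that
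$$
\operatorname{dist}(1,V)\le Ce^{-(C_0+1)\sigma}. \tag{4}
$$

**Local coordinates.** Return to the model with parameter $M$, and write $f=f_\omega$, $y=y_\omega$. Fix $x_0\in Q_{T+1}$. Let $t_0=t_0(\omega)$ be the vector for which $f-t_0\cdot y$ has a critical point at $x_0$. Then $|t_0-x_0|\le C\epsilon$. Define
$$
X=\frac{x-x_0}\rho,\qquad Y=\frac{y(x)-y(x_0)}\rho,\qquad\Psi=\frac{(f-t_0\cdot y)(x)-(f-t_0\cdot y)(x_0)}{\rho^2}.
$$
Cauchy's estimates and Taylor's formula give, on the convex set $\mathcal U_1$,
$$
|Y-X|\le C\epsilon|X|,\qquad|\Psi-X\cdot X/2|\le C\epsilon|X|^2. \tag{5}
$$
On $\mathcal N$ we have $\Lambda|\operatorname{Im}X|^2\le D$, and therefore
$$
|e^{-\Lambda X\cdot X/2}|\le Ce^{-\Lambda|X|^2/2},\qquad|e^{-\Lambda\Psi}|\le Ce^{-\Lambda|Y|^2/4}. \tag{6}
$$

**Sampling.** Keep the model nodes with $t=t_0+\rho\theta$, $\theta\in Q_1$. They occur with probability $c\rho^D$, and for them $\theta$ is uniform and independent of $\omega$. Put
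$$
\phi(\omega,\theta)=e^{-\Lambda(\Psi-\theta\cdot Y)}.
$$
By (6), $\|\phi\|\le Ce^{4D\Lambda}$ on the polydisc $|\theta_k|<2$. Let $B$ be a large constant. We verify the two distance conditions of Lemma 2 with $\eta=C_Be^{-B\Lambda}$.

First, let $h$ be a retained node. Put $e_0=f(x_0)-t\cdot y(x_0)\le C_0$ and $v=e^{-2\beta-\sigma e_0}\phi$. By (2), $|v|\le e^{2R-\sigma}\le1/2$. Since $1-h=2v/(1+v)$,
$$
\phi=\tfrac12e^{2\beta+\sigma e_0}(1-h)+\frac{\phi v}{1+v}.
$$
By (4), $\operatorname{dist}(\phi,V)\le Ce^{4D\Lambda-\sigma}$. This is at most $Ce^{-B\Lambda}$ when $\rho^{-2}\ge B+4D$.

Second, (5) and (6) give a constant $X_B$ such that $|\phi|\le Ce^{-B\Lambda}$ at points of $\mathcal N$ with $|X|>X_B$. For small $\rho$, the complex ball $|X|\le2X_B$ lies in $\mathcal U_1$, and $|\phi|\le e^{C_B\Lambda}$ on it. Hence a Taylor polynomial of degree at most $C_B\Lambda$ approximates $\phi$ within $e^{-B\Lambda}$ on $|X|\le X_B$. Let $\mathcal P$ consist of the polynomials of this degree multiplied by $\mathbf 1_{|X|\le X_B}$. Its dimension is at most $C_B\Lambda^D$.

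Since $\Lambda/\rho=L/\epsilon$, the hypothesis $m\ge CL^D$ makes $m\rho^D$ as large a multiple of $\Lambda^D$ as needed. Take $B$ large. Except with probability $2e^{-\Lambda}$, Lemma 2 gives an $\omega$ with $\operatorname{dist}(\phi(\omega,\theta),V)\le Ce^{-\Lambda}$ on the closed unit polydisc. Cauchy's estimates and $\alpha!\le\Lambda^{|\alpha|}$ then yield
$$
\operatorname{dist}(e^{-\Lambda\Psi}Y^\alpha,V)\le Ce^{-\Lambda}\qquad(|\alpha|\le\Lambda). \tag{7}
$$

**Exact Gaussians.** For $\zeta\in\mathbb C^D$ with $|\zeta|\le2\epsilon$, write
$$
\mathcal G_\zeta:=e^{-\Lambda X\cdot X/2+\Lambda\zeta\cdot X}=e^{-\Lambda\Psi}H(Y).
$$
For small $\rho$, (5) shows that $H$ is holomorphic and bounded by $e^{C\epsilon\Lambda}$ on $|Y|_\infty\le4$. Its Taylor coefficients are thus at most $4^{-|\alpha|}e^{C\epsilon\Lambda}$. Let $H_*$ be its Taylor polynomial of degree $\lfloor\Lambda/4\rfloor$.

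At points of $\mathcal N$ with $|Y|_\infty\le1$,
$$
|\mathcal G_\zeta-e^{-\Lambda\Psi}H_*(Y)|\le C2^{-\Lambda/4}e^{C\epsilon\Lambda}.
$$
At the other points, (5) and (6) give $|\mathcal G_\zeta|\le Ce^{-\Lambda/4}$ and
$$
|e^{-\Lambda\Psi}H_*(Y)|\le Ce^{C\epsilon\Lambda}\big(|Y|e^{-|Y|^2}\big)^{\Lambda/4}\le Ce^{C\epsilon\Lambda-\Lambda/4}.
$$
For small $\epsilon$, these bounds and (7) imply $\operatorname{dist}(\mathcal G_\zeta,V)\le Ce^{-\Lambda/8}$.

**Superposition.** Apply this at every point $x_0$ of an $\epsilon\rho$-net of $Q_{T+1}$. The net has at most $C\sigma^{D/2}$ points, so the total failure probability is at most $Ce^{-c\Lambda}$.

Let $x'\in Q_{T+1}$ and $|\xi|\le L$, and take a net point $x_0$ with $|x'-x_0|\le\epsilon\rho$. The function
$$
e^{-\sigma(x-x')\cdot(x-x')/2}\,e^{i\xi\cdot x}
$$
equals $\mathcal G_\zeta$ times a constant of modulus at most one, with $\zeta=(x'-x_0)/\rho+i\xi/(\sigma\rho)$. It is therefore within $Ce^{-\Lambda/8}$ of $V$.

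Multiply by $(\sigma/2\pi)^{D/2}$ and integrate over $x'\in Q_{T+1}$. On $\mathcal N$ the integral equals $e^{i\xi\cdot x}+O(e^{-c\sigma})$. Finally, Cauchy's estimates on $\mathcal N$ give
$$
\mathcal E(L)\le C\sigma^s\big(\sigma^{D/2}e^{-\Lambda/8}+e^{-c\sigma}\big)\le Ce^{-c\Lambda}.\qquad∎
$$

**Theorem 1 (Optimal Approximation in Sobolev Spaces).** Under Assumption 1, there is a constant $C_*=C_*(\Omega,R,r,s,p)$ such that, almost surely,
$$
E_{n,m}\le C_*\,(n+m)^{-(r-s)/D}
$$
for all sufficiently large $n$ and all $m$ satisfying
$$
m\le n\qquad\text{or}\qquad m\ge C_*\big(\lambda\log(2\lambda)\big)^{D/2}.
$$
Moreover, almost surely, $\sup_m(n+m)^{(r-s)/D}E_{n,m}<\infty$ for every fixed $n\ge D$.

*Proof.* **Reduction to plane waves.** Let $\|u\|_{W^{r,p}(\Omega)}\le1$. Extend $u$ by Stein's theorem [18], cut it off inside $Q_T$, and periodize. For $L\ge1$, a de la Vallée Poussin mean with frequencies $|\xi|\le L$ approximates $u$ within $CL^{s-r}$ in $W^{s,p}$. It has at most $CL^D$ coefficients, each bounded by $C$. Approximating each plane wave and taking real parts gives
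$$
E_{n,m}\le C\big(L^{s-r}+L^D\mathcal E(L)\big). \tag{8}
$$

**The case $m\le n$.** Use Lemma 3(a) with $L=cn^{1/D}$, the Borel–Cantelli lemma, and (8).

**The case $m>n$.** Put $L=c_1m^{1/D}$, with $c_1$ small and independent of $C_*$. If $L>c_0\lambda$, apply Lemma 3(b) at frequency $L/c_0$. Otherwise apply Lemma 4, noting that
$$
L^2/\lambda\ge c_1^2C_*^{2/D}\log(2\lambda),\qquad m\le C\lambda^D .
$$
For large $C_*$, both cases give $\mathcal E(L)\le Cm^{-r-3}$ except with probability $Cm^{-3}$. These probabilities are summable over all pairs $n<m$. The Borel–Cantelli lemma and (8) give the claim.

**Fixed $n$.** Almost surely, $a_1,\dots,a_D$ are linearly independent. Apply Lemma 3(c) with $L=cm^{1/D}$, the Borel–Cantelli lemma, and (8). ∎

## 4 Sharpness of the threshold

We now take $p=2$ and $1\le s<r$. After a translation and a dilation, assume $Q_2\subset\Omega$. Let $B_t$ be the closed ball of radius $t$ about the origin. In this section, $\|\cdot\|$ is the $L^2$ norm and $P_W$ is the orthogonal projection onto $W$.

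Write a generic enhancement node as $h=\tanh(\lambda G)$, where $G=g+\beta/\lambda$. For large $n$, the field $G$ has two properties, which the change of variables affects only through constants:
$$
\mathbb E\|G\|_{C^2(Q_2)}^2\le C,\qquad (G(x),\nabla G(x))\text{ has density at most }C\text{ for each }x\in Q_2. \tag{9}
$$
The same density bound holds for orthogonal projections of this vector.

The first property follows from (1). For the second, put $J_i=(z_i,\nabla z_i)$. The matrix $n^{-1}\sum_iJ_iJ_i^\top$ converges uniformly in $x$, almost surely, to its expectation. That expectation is positive definite. Indeed, if
$$
v_0\tanh(a\cdot x+b)+(v\cdot a)\operatorname{sech}^2(a\cdot x+b)=0
$$
for all parameters, then $a=0$ gives $v_0=0$, and hence $v=0$. Now apply (F3).

Output weights are unrestricted, so exponentially small gradients cannot be ignored. The next lemma therefore concerns normalized gradients.

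**Lemma 5 (Delocalization of Enhancement Nodes).** There is $\mu=\mu(D)\in(0,1]$ such that the following holds for large $n$. For each $d\ge1$, there is a deterministic weight $0\le\varpi\le1$, equal to $1$ on $B_1$ and supported in $B_2$, for which $F=\varpi\nabla h$ satisfies
$$
\mathbb E\,\frac{\|P_WF\|^2}{\|F\|^2}\le C\big(d\lambda^{-D/2}\big)^\mu
$$
for every fixed subspace $W\subset L^2(\mathbb R^D;\mathbb R^D)$ of dimension at most $d$. Here $0/0=0$.

*Proof.* Put
$$
A=(\lambda^{D/2}/d)^\mu,\qquad\ell=\lambda^{-1/2},\qquad\kappa=A^{-D-1},\qquad\tau=\kappa/(2A).
$$
We may assume that $A$ exceeds a large constant. Since $\ell\le A^{-1/(\mu D)}$, a small $\mu$ makes $\ell$ smaller than each fixed power of $1/A$ needed below. Define
$$
\Phi(x)=-\log\big(1-\tau^{-2}(|x|-1)_+^2\big),\qquad\varpi=e^{-\lambda\Phi}\qquad(|x|<1+\tau),
$$
and set $\varpi=0$ elsewhere.

**A projection estimate.** Let $\mathcal T$ be a linear isometry into some $L^2$ space. Let $S$ be a random subset of the underlying measure space that contains each given point with probability at most $\pi_1$. For an orthonormal basis $(e_k)$ of $W$, the Cauchy–Schwarz inequality gives
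$$
\frac{\|P_WF\|^2}{\|F\|^2}\le2\frac{\|\mathbf 1_{S^c}\mathcal TF\|^2}{\|F\|^2}+2\sum_k\int_S|\mathcal Te_k|^2. \tag{10}
$$
The last term has expectation at most $2\pi_1d$.

We discard an event of probability $C/A$ and split the rest into two cases. In each case we bound the expected first term by $C/A$, with $\pi_1\le CA^{k_0}\ell^D$ for some $k_0=k_0(D)$. Since $d\ell^D=A^{-1/\mu}$, this proves the lemma when $1/\mu\ge k_0+1$.

**Regular nodes.** Call a node regular if the following conditions hold.

1. On $Q_2$, the quantities $|G|$, $|\nabla G|$ and the operator norm of $\nabla^2G$ are at most $A$.
2. On $B_1$, $|G|+|\nabla G|\ge\kappa$.
3. On $\partial B_1$, $|\nabla G|\ge\kappa$ and $|G|+|\nabla_{\rm tan}G|\ge\kappa$.

The first condition fails with probability at most $C/A^2$. If it holds and another condition fails, the relevant quantity is at most $C\kappa$ at some point of a $\kappa/A$-net of the ball or sphere. By (9), this has probability at most
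$$
C(A/\kappa)^D\kappa^{D+1}+C(A/\kappa)^{D-1}\kappa^D\le C/A .
$$
For a regular node, the maximum and the minimum of $G$ on $B_1$ both have modulus at least $\kappa$. We call the node saturated if they have the same sign, and crossing otherwise.

**Saturated nodes.** Replacing $G$ with $-G$ if necessary, assume $G\ge\kappa$ on $B_1$. Then $G>0$ on $B_{1+\tau}$, and $|\nabla G|\ge A\tau$ on the shell $B_{1+\tau}\setminus B_1$. With $f=\Phi+2G$, we have
$$
|F|^2\asymp\lambda^2|\nabla G|^2e^{-2\lambda f}
$$
with absolute constants.

Direct differentiation gives $\Delta\Phi\le C(\tau^{-2}+|\nabla\Phi|^2)$. Using $\nabla f=2\nabla G$ on $B_1$ and the lower bound for $|\nabla G|$ on the shell, we obtain
$$
\operatorname{div}(|\nabla G|^2\nabla f)\le C|\nabla G|^2(\tau^{-2}+|\nabla f|^2).
$$
The weight removes the boundary term in the integration by parts
$$
\int|\nabla f|^2|\nabla G|^2e^{-2\lambda f}=\frac1{2\lambda}\int\operatorname{div}(|\nabla G|^2\nabla f)\,e^{-2\lambda f}.
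$$
Since $\lambda$ is large, we can absorb the term containing $|\nabla f|^2$ on the right. This gives $\int|\nabla f|^2|F|^2\le C(\ell/\tau)^2\|F\|^2$.

Use (10) with $\mathcal T$ the identity and
$$
S=\Big\{x:\ |x|<1+\tau,\ \min_\pm|\nabla\Phi(x)\pm2\nabla G(x)|\le A\ell/\tau\Big\}.
$$
The first term is at most $C/A^2$, and (9) gives $\pi_1\le C(A\ell/\tau)^D$.

**Crossing nodes: total mass.** Here $G$ takes both signs on $B_{1-\tau}$, so it has a zero $x_*$ there. On the ball of radius $\tau$ about $x_*$, its derivative in the direction of $\nabla G(x_*)$ is at least $\kappa/2$.

Consider the segments of half-length $\tau/2$ in this direction, centered on the perpendicular disc of radius $\tau/2$ about $x_*$. At their centers, $|G|\le\kappa\tau/16$. Thus $\lambda G$ sweeps out $[-1,1]$ along each segment, and the integral of $|\nabla h|^2$ along it is at least $c\lambda\kappa$. Hence
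$$
\|F\|^2\ge c\lambda\tau^D. \tag{11}
$$

**Crossing nodes: localization in phase space.** Fix a smooth $\chi$ supported in $B_1$ with $\|\chi\|=1$, and put $F_x(Y)=\chi(Y)F(x+\ell Y)$. With the unitary Fourier transform, $\mathcal TF(x,\xi)=\widehat{F_x}(\xi)$ defines an isometry into $L^2(dx\,d\xi)$. Set
$$
P=A^3\tau^{-D},\qquad\Xi=\tau^{D+2}A^{-2}P^{1-D}\ell^{-1}.
$$
For a crossing node, let
$$
S=\{(x,\xi):\ |x|\le1-\ell,\ \ |G(x)|\le2A\ell,\ \ \operatorname{dist}(\xi,\mathbb R\nabla G(x))\le P,\ \ |\xi|\ge\Xi\},
$$
and let $S$ be empty otherwise. Membership of a given point forces $\nabla G(x)$ into a fixed cylinder of length $2A$ and radius $AP/\Xi$. By (9),
$$
\pi_1\le CA^2\ell\,(AP/\Xi)^{D-1}\le CA^{k_0}\ell^D .
$$

We split $S^c$ according to the first of the four conditions that fails, and bound the expected mass of $|\mathcal TF|^2$ on each part. Expectations are restricted to crossing nodes. We use $|F|\le\lambda A\varpi\operatorname{sech}^2(\lambda G)$ and $\mathbb E\operatorname{sech}^4(\lambda G(x))\le C/\lambda$, which follows from (9).

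1. The part $|x|>1-\ell$ contributes at most $C\lambda A^2\int_{|x|>1-2\ell}\varpi^2\le C\lambda A^2\ell$.
2. If $|G(x)|>2A\ell$, then $|\lambda G|\ge A/\ell$ throughout the window $x+B_\ell$. This part contributes at most $C\lambda^2A^2e^{-4/\ell}\le C\lambda A^2\ell$.
3. For the remaining $x$, regularity gives $|\nabla G(x)|\ge\kappa/2$. For a unit vector $e\perp\nabla G(x)$, we have $|e\cdot\nabla G|\le A\ell$ in the window. Hence $|\partial_eF_x|\le C\lambda A^2\operatorname{sech}^2(\lambda G(x+\ell Y))$. By Plancherel's theorem, the third part contributes at most $C\lambda A^4P^{-2}$.
4. For the same $x$, the derivative of $G$ in the direction of $\nabla G(x)$ is at least $\kappa/4$ in the window. Integrating along this direction gives $|\widehat{F_x}|\le C\|F_x\|_{L^1}\le C/(\ell\tau)$. The remaining frequencies have volume at most $C\Xi P^{D-1}$, and these $x$ have expected volume at most $CA\ell$. This part contributes at most $C\lambda A\tau^{-2}P^{D-1}\Xi\ell$.

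Each contribution is at most $C\lambda\tau^D/A$. By (11), the expected first term of (10) is at most $C/A$. ∎

**Theorem 2 (Failure Below the Threshold).** Let $p=2$ and $1\le s<r$. Under Assumption 1, the following holds for large $n$. If $n\le m\le\lambda^{D/2}$ and
$$
\Gamma=\min\{m/n,\ \lambda^{D/2}/m\},
$$
then, with probability at least $1-C\Gamma^{-\mu/2}$,
$$
E_{n,m}\ge c\,\Gamma^{\mu(r-s)/(2D)}\,(n+m)^{-(r-s)/D}.
$$

*Proof.* We may assume that $\Gamma$ is large. Put $K=\lceil(m\Gamma^{-\mu/2})^{1/D}\rceil$, so that $K^D\ge\Gamma^{1/2}$. It suffices to prove $E_{n,m}\ge cK^{s-r}$.

Let $U$ be spanned by $K^D$ disjointly supported translates in $B_1$ of a fixed smooth bump, scaled to size $c/K$. Then
$$
\|u\|_{H^r}\le CK^{r-1}\|\nabla u\|\qquad(u\in U). \tag{12}
$$
Take $\varpi$ from Lemma 5 with $d=n+m+K^D\le Cm$. Put $U'=\nabla U=\varpi\nabla U$ and $W_j=\varpi\nabla V_{n,j}$.

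**A trace bound.** Let $F_j=\varpi\nabla h_j$ and $Z=W_{j-1}+U'$. Let $\alpha_1,\alpha_2,\alpha_3$ be the squared norms of the components of $F_j/\|F_j\|$ in $W_{j-1}$, $Z\ominus W_{j-1}$ and $Z^\perp$. They sum to $1$. If $W_j\ne W_{j-1}$, then
$$
\operatorname{tr}(P_{U'}P_{W_j})-\operatorname{tr}(P_{U'}P_{W_{j-1}})\le\frac{\alpha_2}{\alpha_2+\alpha_3}\le1-\alpha_3=\frac{\|P_ZF_j\|^2}{\|F_j\|^2}.
$$
Given the feature layer, $Z$ is independent of $h_j$. Summing over $j$ and using Lemma 5 gives
$$
\mathbb E\operatorname{tr}(P_{U'}P_{W_m})\le n+Cm\Gamma^{-\mu}\le Cm\Gamma^{-\mu}.
$$
By Markov's inequality, with the stated probability,
$$
\operatorname{tr}(P_{U'}P_{W_m})\le K^D/8. \tag{13}
$$

**A hard target.** For $u\in U$, let $e(u)$ be the error of its $H^s(\Omega)$-orthogonal projection onto $V_{n,m}$. The map $e$ is linear. Divide $Q_2$ into $\lfloor cK\rfloor^D$ equal cubes. Let $U_0$ consist of those $u$ for which $e(u)$ is $L^2$-orthogonal, on each cube, to all polynomials of degree less than $s$. For small $c$, we have $\dim U_0\ge K^D/2$.

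For $u\in U_0$, the Bramble–Hilbert lemma and (12) give
$$
\|\nabla e(u)\|_{L^2(Q_2)}\le CK^{1-s}\|e(u)\|_{H^s(\Omega)}\le CK^{r-s}E_{n,m}\|\nabla u\|.
$$
By (13), some nonzero $u\in U_0$ satisfies $\|P_{W_m}\nabla u\|^2\le\|\nabla u\|^2/4$. For this $u$,
$$
\|\nabla e(u)\|_{L^2(Q_2)}\ge\|\varpi\nabla e(u)\|\ge\operatorname{dist}(\nabla u,W_m)\ge\tfrac12\|\nabla u\|.
$$
The last two displays imply $E_{n,m}\ge cK^{s-r}$. ∎

## 5 Results for the standard architecture

### 5.1 Impact of the division of nodes

**Corollary 1 (Critical Dimension).** For standard PIBLS, the following statements hold.

1. If $D\le3$, then almost surely
$$
\sup_{n\ge D,\ m\ge0}\,(n+m)^{(r-s)/D}E_{n,m}<\infty .
$$
2. If $D=4$, the same bound holds up to a factor $(\log n)^{(r-s)/2}$.
3. Let $D\ge5$ and $m=\lfloor n^\alpha\rfloor$. The optimal rate holds almost surely if $\alpha\le1$ or $\alpha>D/4$. If $1<\alpha<D/4$, $p=2$ and $s\ge1$, then with probability tending to one the error exceeds the optimal order by a positive power of $n$.

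*Proof.* With $\lambda=\sqrt n$, the threshold in Theorem 1 has order $n^{D/4}(\log n)^{D/2}$. For $D\le3$ it is eventually below $n$, and the last assertion of Theorem 1 covers the finitely many remaining $n$. For $D=4$, use $E_{n,m}\le E_{n,0}$ when $n<m<Cn\log^2n$. For $D\ge5$, apply both theorems, noting that $\Gamma\asymp n^{\min\{\alpha-1,\,D/4-\alpha\}}$. ∎

All benchmark problems in [11] have $D\le2$, counting time as a coordinate, so the first case applies to their trial spaces.

### 5.2 Minimal number of feature nodes

**Corollary 2 (Universality at Minimal Width).** Let $p<\infty$ and $s\ge0$. Almost surely, for every $u\in W^{s,p}(\Omega)$, the distance from $u$ to $V_{n,m}$ tends to zero as $n+m\to\infty$ with $n\ge D$. For $n<D$, the union of the spaces $V_{n,m}$ over $m$ is never dense.

*Proof.* Take $r=s+1$. By Theorem 1, $E_{n,m}\le E_{n,0}\to0$ as $n\to\infty$, and $E_{n,m}\to0$ as $m\to\infty$ for each fixed $n\ge D$. The density of $W^{s+1,p}$ in $W^{s,p}$ gives the first claim. If $n<D$, some direction $e$ is orthogonal to $a_1,\dots,a_n$. Every node then satisfies $\partial_ev=0$, and this identity passes to limits in the sense of distributions. ∎

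### 5.3 Impact of the randomization scale

Dividing the enhancement weights by $\sqrt n$ corresponds to $\lambda=1$. The threshold in Theorem 1 is then a constant, so the conclusion of Corollary 1(1) holds in every dimension. It holds more generally whenever $1\le\lambda_n\le Cn^{2/D}/\log(2n)$. On the other hand, if $\lambda_n/n^{2/D}\to\infty$, Theorem 2 gives divisions of the nodes for which the rate in $H^s$, $s\ge1$, is not optimal.

## 6 Conclusion

We have replaced the qualitative approximation theorem for PIBLS with the optimal Sobolev rate in the total number of nodes. Under the standard initialization, every division with at least $D$ feature nodes is optimal up to dimension three. From dimension five on, there is a range of suboptimal divisions, and its upper exponent is exactly $D/4$.

The results concern best approximation in exact arithmetic. Unlike the construction in [7], our upper bounds may use exponentially large output weights, and they do not address conditioning or collocation error. For $D\ge4$, whether the rate is optimal between $m\asymp n^{D/4}$ and $m\asymp n^{D/4}(\log n)^{D/2}$ remains open.
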